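\documentclass[aps,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Do}[1]{\mathrm{do}(#1)}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Observational-Interventional Bell Inequalities for Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the instrumental scenario with binary outcomes, classical observational and interventional data are characterized by a Hardy-like inequality that compares two values of the instrument. We extend this characterization to a cause with $m$ values and an effect with $n$ values, and determine how much is missed by comparing only $k$ instrument values at a time. Nothing is missed exactly when $k\ge n^m-m(n-1)$. Below this threshold, data that pass all such tests lie within distance $O(\min\{1,\sqrt{\ln(2+n^m/k)/k}\})$ of the classical polytope. Our main result is that this rate is optimal, and that one maximally entangled pair of qubits and shared randomness attain it. The bounds match up to constants for $k$ up to a constant fraction of $n^m$ when $m$ is fixed, and uniformly in $m$ and $n$ when $k$ is also polynomially bounded in $mn$. A test of small fixed accuracy $\epsilon$ therefore needs $\Theta(\epsilon^{-2}m\ln n)$ instrument values. We also solve the two-valued instrument in closed form for all $m$ and $n$.
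\end{abstract}

\maketitle

\section{Introduction}

Bell inequalities express the limits of a classical common cause \cite{bell,review}, and the same reasoning applies to other causal structures. In the instrumental scenario, an instrument $X$ acts on a variable $A$, which acts on a variable $B$, while a hidden source affects both $A$ and $B$. This structure has its own inequalities \cite{pearl95,bonet,km}, some of which fail when the source is entangled \cite{chaves18,himbeeck}. One can also intervene, setting $A$ by hand and recording $B$ \cite{pearlbook}. The additional data can expose a quantum source even when passive observation cannot \cite{gmc,lauand}.

Poderini \emph{et al.} \cite{source} collected both kinds of data in a single polytope. For binary $A$ and $B$, they showed that it has one nontrivial class of facets, however many values (settings) the instrument takes. Their theorem has two parts: a Hardy-like inequality solves the case of two settings, and comparing the settings in pairs is enough. Both parts raise a question when $A$ has $m$ values and $B$ has $n$ values. What replaces the inequality, and how many settings have to be compared at once?

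The closest results are the following. Song \emph{et al.} \cite{song}, extending Ref.~\cite{rr}, described the joint distributions of the unobserved responses of $B$ that are compatible with given observational data. For Bell experiments in which one party has $m$ measurements with $n$ outcomes, Zambrini Cruzeiro and Gisin \cite{zg} proved that a facet involves at most $N=n^m-m(n-1)$ settings of the other party, and that some facet involves $N$. Refs.~\cite{pironio,onesided,yq} contain related cutoffs, and quantum correlations that need all $N$ settings are given in Refs.~\cite{schmidt,yq}. The Bell examples transfer to the instrumental scenario for $m=2$. For $m\ge3$, instrumental data retain only part of a Bell behavior. Moreover, an exact cutoff does not say how much non-classicality escapes a test with fewer settings, which is what matters at finite precision.

Here we extend both parts of the theorem of Ref.~\cite{source} to all $m$ and $n$, and make the second part quantitative. Combining Ref.~\cite{song} with the methods of Ref.~\cite{zg}, we obtain a complete family of inequalities and show that the cutoff is still exactly $N$. Our main contribution is the optimal error of tests that use $k<N$ settings. The upper bound comes from known tools of discrepancy theory. The matching lower bound comes from a new family of quantum experiments, which are exactly classical on every $k$ settings and, up to a constant factor, as far from classical as this allows. For $m=2$, the result is also a quantitative strengthening of the Bell cutoff theorems.

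Section~\ref{sec:scenario} fixes the notation and recalls the binary case. Section~\ref{sec:cover} states the general characterization and proves its exact part and the upper bound. Section~\ref{sec:lower} constructs the experiments that attain this bound, and Sec.~\ref{sec:discussion} lists what remains open. Three auxiliary arguments are given in the appendices.

\section{Instrumental data with interventions}
\label{sec:scenario}

Let $l=|X|$, $m=|A|\ge2$ and $n=|B|\ge2$, and write $[n]=\{0,\dots,n-1\}$. A \emph{table} $P=(p,q)$ consists of observational distributions $p(a,b|x)$ and interventional distributions $q_a(b)=p(b|\Do a)$.

In a classical model, the source determines a string $\beta\in\Omega=[n]^m$, where $\beta_a$ is the response of $B$ to the value $a$. Let $\cM(q)$ be the set of distributions on $\Omega$ whose marginals are the $q_a$. A table is \emph{classical} if
\begin{equation}
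\label{eq:classical}
p(a,b|x)=\sum_{\beta:\,\beta_a=b}\mu(\beta)\,p(a|x,\beta)
\end{equation}
for some $\mu\in\cM(q)$ and some response probabilities $p(a|x,\beta)$. Classical tables form a polytope. Its vertices are given by pairs $(\alpha,\beta)\in[m]^l\times\Omega$, where $\alpha_x$ is the value of $A$ at setting $x$.

In a quantum model, Alice and Bob produce $A$ and $B$ by measuring a shared state $\rho$, so that
\begin{align}
p(a,b|x)&=\mathrm{tr}\big[(E_x^{(a)}\otimes F_a^{(b)})\rho\big],\nonumber\\
q_a(b)&=\mathrm{tr}\big[(\one\otimes F_a^{(b)})\rho\big].
\end{align}
We speak of a \emph{one-ebit} table when the source consists of $|\Phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$ and shared randomness. These tables form a convex set that contains the classical ones.

Classical and quantum tables both satisfy
\begin{equation}
\label{eq:trivial}
p(a,b|x)\le q_a(b).
\end{equation}
For $m=n=2$ and any $l$, Proposition~1 of Ref.~\cite{source} states that the only further classical constraints are
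\begin{multline}
\label{eq:hardy}
q_a(b)-p(a,b|x')+p(a,\bar b|x)\\
+p(\bar a,b|x)-p(\bar a,b|x')\ge0,
\end{multline}
where a bar denotes the opposite value.

For a set $J$ of settings, let $P_J$ be the table that keeps the settings in $J$ and all the interventional data. We call $P$ \emph{$k$-classical} if $P_J$ is classical whenever $|J|\le k$. Such a table satisfies every valid inequality that involves at most $k$ settings. We measure non-classicality by the total variation distance
\begin{equation}
\delta(P)=\min_{p'}\max_x\frac12\sum_{a,b}\big|p(a,b|x)-p'(a,b|x)\big|,
\end{equation}
where $(p',q)$ ranges over the classical tables.

Let $\epsilon_k(m,n)$ be the supremum of $\delta(P)$ over all $k$-classical tables, with any number of settings. Let $\epsilon^Q_k(m,n)\le\epsilon_k(m,n)$ be the supremum over those that are one-ebit tables. In this notation, the reduction to pairs in Ref.~\cite{source} reads $\epsilon_2(2,2)=0$.

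\section{Hybrid inequalities for arbitrary alphabets}
\label{sec:cover}

A \emph{box} is a nonempty product set $S=S_0\times\dots\times S_{m-1}\subseteq\Omega$, and the $S_a$ are its \emph{sides}. To a box and a setting we associate the observable probability
\begin{equation}
p_x(S)=\sum_a\sum_{b\in S_a}p(a,b|x).
\end{equation}
A function on $\Omega$ is \emph{additive} if it has the form $\sum_ag_a(\beta_a)$. Suppose that boxes $S^j$ with weights $w_j\ge0$ cover an additive function, meaning that $\sum_jw_j\one_{S^j}(\beta)\ge\sum_ag_a(\beta_a)$ for all $\beta$. For any settings $x_j$, not necessarily distinct, we call
\begin{equation}
\label{eq:cover}
\sum_jw_j\,p_{x_j}(S^j)\ge\sum_{a,b}g_a(b)\,p(b|\Do a)
\end{equation}
a \emph{cover inequality}. The observational inequalities of Ref.~\cite{km}, in which the boxes partition $\Omega$, are of this type. For integers $k\ge1$, put
\begin{gather}
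N=n^m-m(n-1),\qquad L=\ln(2+n^m/k),\nonumber\\
\omega_k=\min\big\{1,\sqrt{L/k}\big\}.
\end{gather}

\begin{prop}
\label{prop:main}
Let $m,n\ge2$.

(i) For every $l$, a table is classical if and only if it satisfies all cover inequalities with at most $N$ boxes. Hence $\epsilon_k=0$ for $k\ge N$.

(ii) For every $2\le l\le N$, some cover inequality defines a facet, depends on all $l$ settings, and is violated by an $(l-1)$-classical one-ebit table. Hence $\epsilon_k^Q>0$ for $k<N$.

(iii) There is an absolute constant $K$ such that, for every table $P$ and every $k$, some set $J$ of at most $k$ settings satisfies $\delta(P_J)\ge\delta(P)-K\omega_k$. Hence $\epsilon_k\le K\omega_k$.

(iv) For every integer $T\ge2$ there is $c_T>0$, depending only on $T$, such that
\begin{equation}
\label{eq:rate}
c_T\,\omega_k\le\epsilon_k^Q(m,n)\le\epsilon_k(m,n)\le K\omega_k
\end{equation}
whenever $k\le c_T\min\{n^m,(mn)^T\}$.
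\end{prop}

For fixed $m$, the choice $T=m$ determines the error up to constants for all $k\le c_mn^m$. The choice $T=2$ gives constants independent of both alphabets. In particular, fix $0<\epsilon<c_2$ and let $n^m$ be large in terms of $\epsilon$. Then the least $k$ with $\epsilon_k\le\epsilon$ lies between two absolute multiples of $\epsilon^{-2}m\ln n$, and the same is true for $\epsilon^Q_k$.

We start from a formula for the distance. Its case $\delta=0$ follows from Theorem~1 of Ref.~\cite{song}, and the proof is the flow version of the coupling argument used there.

\begin{lemma}
\label{lem:distance}
For every table,
\begin{equation}
\delta(P)=\min_{\mu\in\cM(q)}\max_{x,S}\big[\mu(S)-p_x(S)\big].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\mu$ and $x$. Join a source to each $\beta$ with capacity $\mu(\beta)$, each $\beta$ to the $m$ pairs $(a,\beta_a)$ with infinite capacity, and each pair $(a,b)$ to a sink with capacity $p(a,b|x)$. A flow can be completed to a response $p(a|x,\beta)$. Conversely, a response that produces $p'$ can be trimmed to a flow of value $\sum_{a,b}\min\{p,p'\}$. The maximum flow is therefore one minus the least distance achievable at $x$.

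Consider a cut that leaves the pairs with $b\in S_a$ on the source side. Its capacity is smallest when the strings on that side are exactly those of $S=\prod_aS_a$, and it then equals $1-\mu(S)+p_x(S)$. If $S$ is empty, the capacity is at least $1$, which is the value for $S=\Omega$. By the max-flow min-cut theorem, the least distance is $\max_S[\mu(S)-p_x(S)]$. Responses at different settings can be chosen independently, which gives the formula.
\end{proof}

We also use Spencer's theorem \cite{spencer}: there is an absolute constant $K_0\ge1$ such that any vectors $v_1,\dots,v_s\in[-1,1]^R$ admit signs $e_j=\pm1$ with
\begin{equation}
\label{eq:spencer}
\Big\|\frac1s\sum_je_jv_j\Big\|_\infty\le K_0\sqrt{\frac{\ln(2+R/s)}{s}}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Parts (ii) and (iv) are proved in Secs.~\ref{sec:facets} and \ref{sec:lower}, respectively.

For (i), Lemma~\ref{lem:distance} shows that $P$ is classical exactly when the convex sets $\{\mu\in\cM(q):\mu(S)\le p_x(S)\}$ have a common point. Averaging a cover over such a point gives Eq.~\eqref{eq:cover}. Suppose there is no common point. The sets lie in an affine space of dimension $n^m-1-m(n-1)=N-1$. As in Ref.~\cite{zg}, Helly's theorem selects at most $N$ of them, indexed by $(x_j,S^j)$, with empty intersection. The minimax theorem gives weights $w_j\ge0$ with
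\[
\min_{\mu\in\cM(q)}\sum_jw_j\mu(S^j)>\sum_jw_jp_{x_j}(S^j).
\]
By linear programming duality, the left side equals $\sum_{a,b}g_a(b)q_a(b)$ for some additive function covered by these weighted boxes. This is a violated cover inequality.

For (iii), we use the halving method of discrepancy theory; see Ref.~\cite{reis} for this form of sparsification and Refs.~\cite{abmt,ivanov} for related approximate Helly theorems. Let $v_{x,S}=\one_S-p_x(S)\in[-1,1]^\Omega$. By Lemma~\ref{lem:distance} and the minimax theorem, some convex combination $\bar v$ of these vectors has $\langle\mu,\bar v\rangle\ge\delta(P)$ for all $\mu\in\cM(q)$. It can be approximated arbitrarily well by the mean of a list of $2^ik$ vectors $v_{x,S}$, with $i$ large.

Given a list of length $2s$, pair its members, apply Eq.~\eqref{eq:spencer} to the $s$ half-differences, and keep one member of each pair according to its sign. For $s\ge k$, the mean moves by at most $K_0\sqrt{L/s}$ in each coordinate. Repeat this until $k$ vectors remain. The total displacement is at most $K_0\sqrt{L/k}/(1-2^{-1/2})$. By Lemma~\ref{lem:distance}, the settings $J$ of the remaining vectors satisfy $\delta(P_J)\ge\delta(P)-4K_0\sqrt{L/k}$. Since $0\le\delta\le1$, we can take $K=4K_0$.
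\end{proof}

\subsection{Facets and their quantum violation}
\label{sec:facets}

Call a family of boxes $S^0,\dots,S^{l-1}$ \emph{rigid} if each box has at least two sides different from $[n]$, and $\sum_xw_x\one_{S^x}$ is additive exactly when all the real weights $w_x$ are equal. Appendix~\ref{app:rigid} constructs rigid families of every size $2\le l\le N$. Writing $\sum_x\one_{S^x}(\beta)=\sum_ag_a(\beta_a)$, we obtain the cover inequality
\begin{equation}
\label{eq:facet}
I(P)=\sum_xp_x(S^x)-\sum_{a,b}g_a(b)q_a(b)\ge0.
\end{equation}
The tightness argument below follows the pattern of Ref.~\cite[Proposition~4]{zg}. The final mixing step is known from the Bell case \cite{schmidt}.

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
At a vertex $(\alpha,\beta)$,
\[
I=\sum_x\big(\one[\beta_{\alpha_x}\in S^x_{\alpha_x}]-\one[\beta\in S^x]\big).
\]
Each term is nonnegative, and for every $\beta$ it vanishes for some choice of $\alpha_x$. For a string $\beta$ that lies inside one side of $S^x$ and outside another, the term also takes the value $1$. Thus $I$ depends on every setting.

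Let $F=\sum f_x(a,b)p(a,b|x)-\sum g'_a(b)q_a(b)$ be an affine function that vanishes at all vertices with $I=0$. A constant term can be absorbed by normalization. Take $a\ne a'$, and suppose that $b\in S^x_a$ and $b'\in S^x_{a'}$ both hold or both fail. There is then a string with $\beta_a=b$ and $\beta_{a'}=b'$ for which both $\alpha_x=a$ and $\alpha_x=a'$ make the term of $x$ vanish. Hence $f_x(a,b)=f_x(a',b')$.

At least two sides of $S^x$ are nonempty and at least two are proper, so $f_x(a,b)=c_x+w_x\one[b\in S^x_a]$. The vanishing of $F$ now gives
\[
\sum_xc_x+\sum_xw_x\one_{S^x}(\beta)=\sum_ag'_a(\beta_a)
\]
for all $\beta$. By rigidity the $w_x$ are equal, and $F$ is a multiple of $I$. So the polytope has full dimension among normalized tables, and Eq.~\eqref{eq:facet} defines a facet.

To violate it, choose two proper sides $S^0_a$ and $S^0_{a'}$. In each of these two coordinates, pick one value inside the side and one outside. Fix every other coordinate inside $S^0$. This defines a $2\times2$ box $G$ that meets $S^0$ in one point. Bob selects between the two values by measuring $\sigma_Z$ on input $a$ and $\sigma_X$ on input $a'$. On other inputs he returns the fixed value. The resulting table $Q$ has
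\[
I(Q)=\sum_x\big[p_x(S^x)-|S^x\cap G|/4\big].
\]
If $|S^x\cap G|$ is $0$, $2$ or $4$, Alice makes the term vanish by always outputting a coordinate in which $S^x$ contains the smallest fraction of the side of $G$.

If $|S^x\cap G|=1$, let $\Pi$ and $\Pi'$ be Bob's projectors for the events $b\in S^x_a$ and $b\in S^x_{a'}$. The eigenvalues of $\Pi-\Pi'$ are $\pm1/\sqrt2$. Alice measures this real operator on her half of $|\Phi^+\rangle$, and outputs $a$ for the negative result and $a'$ for the positive one. Then $p_x(S^x)=(1-1/\sqrt2)/2$, and the term equals $-(\sqrt2-1)/4$. This case occurs for $x=0$, so $I(Q)<0$.

Finally, let $P_0$ lie in the relative interior of the facet. Near $P_0$, the polytope coincides with the half-space $I\ge0$. For small $\eta>0$, the one-ebit table $(1-\eta)P_0+\eta Q$ violates Eq.~\eqref{eq:facet}. For any $x$, a change of order $\eta$ in $p(\cdot,\cdot|x)$ alone returns it to $I=0$, and hence to the polytope. Deleting any one setting therefore leaves a classical table.
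\end{proof}

\subsection{The Hardy-like inequality for two settings}

For two settings, the characterization can be written without any auxiliary variables. We use the notation $[y]_+=\max\{y,0\}$.

\begin{prop}
\label{prop:two}
A table with $l=2$ is classical if and only if it satisfies Eq.~\eqref{eq:trivial} and, for every $a$,
\begin{multline}
\label{eq:two}
\sum_{c\ne a}\sum_b\big[p(c,b|0)+p(c,b|1)-q_c(b)\big]_+\\
+\sum_b\max_xp(a,b|x)\le1.
\end{multline}
For $l\ge3$, these conditions on all pairs of settings characterize the classical tables if and only if $m=n=2$.
\end{prop}

\begin{proof}
Let $\pi_x(a)=\sum_bp(a,b|x)$. Making the $\beta_a$ conditionally independent given $\alpha=(\alpha_0,\alpha_1)$ does not change a table. A classical model thus amounts to a distribution of $\alpha$ with marginals $\pi_0,\pi_1$ and, separately for each $a$, a coupling of $\beta_a$ with the two events $\alpha_0=a$ and $\alpha_1=a$.

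Such a coupling is fixed by the numbers $d_{ab}=\Pr(\alpha_0=\alpha_1=a,\beta_a=b)$. It is nonnegative exactly when
\[
[p(a,b|0)+p(a,b|1)-q_a(b)]_+\le d_{ab}\le\min_xp(a,b|x).
\]
These intervals are nonempty exactly when Eq.~\eqref{eq:trivial} holds.

Put $d_a=\sum_bd_{ab}$ and $s_a=\pi_0(a)+\pi_1(a)-2d_a\ge0$. The distribution of $\alpha$ must have diagonal entries $d_a$, so its off-diagonal part has row sums $\pi_0(a)-d_a$ and column sums $\pi_1(a)-d_a$. Any two rows together have access to all columns, so Hall's condition needs to be checked only for single rows. It reads $s_a\le\sum_{c\ne a}s_c$.

The $s_a$ range independently over intervals $[s_a^-,s_a^+]$. A solution requires $s_a^-\le\sum_{c\ne a}s_c^+$ for all $a$, which is Eq.~\eqref{eq:two} after substituting the endpoints. Conversely, assume these inequalities and start from $s=s^+$. If Hall's condition fails for some $a$, lower $s_a$ to $\sum_{c\ne a}s_c^+$. All the conditions then hold.

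The last claim follows from Proposition~\ref{prop:main}(i) and (ii), since $N=2$ for $m=n=2$ and $N\ge5$ otherwise. A counterexample with three settings extends to larger $l$ by repeating a setting.
\end{proof}

Without its first line, Eq.~\eqref{eq:two} is Pearl's instrumental inequality \cite{pearl95}. For $m=n=2$, expanding the maxima and positive parts gives Eq.~\eqref{eq:hardy}, together with consequences of Eq.~\eqref{eq:trivial} and positivity. This recovers the theorem of Ref.~\cite{source}.

\section{Quantum experiments that attain the optimal rate}
\label{sec:lower}

We now prove Proposition~\ref{prop:main}(iv). Each setting will force a classical model to bias a certain parity of Bob's responses. The parities are arranged so that any $k$ of them can be biased together, while the whole collection cannot. Placing parity constraints on an expander is a familiar source of gaps between local and global consistency \cite{cmm}. Here we must also reproduce the whole table exactly on each set of $k$ settings, and realize it with a quantum source.

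\subsection{The table and its quantum model}

For an integer $M\ge1$, let $\hat M=64M$ if $M>1$ and $\hat M=1$ if $M=1$. Fix positive integers $t\ge2$, $h$, $r$, $M$ and $D\ge3$ such that
\begin{equation}
\label{eq:constraints}
th\le m,\qquad \hat M2^{2r-1}\le n,\qquad D\le h^{t-2}M^t.
\end{equation}
Choose disjoint groups $\cA_1,\dots,\cA_t$ of values of $A$, each of size $h$. The next lemma is a standard estimate of Khintchine--Kashin type \cite{kashin}, proved in Appendix~\ref{app:signs}.

\begin{lemma}
\label{lem:signs}
There are functions $\kappa_\tau:[\hat M]\to\{\pm1\}$, $\tau\in[M]$, with the following property. Let all $s_a\in[\hat M]$ and $\eta_a\in\{\pm1\}$ be independent and uniform. Then, for real coefficients $w_{\mathbf a,\boldsymbol\tau}$ indexed by $\mathbf a\in\prod_j\cA_j$ and $\boldsymbol\tau\in[M]^t$,
\begin{equation}
\E\Big|\sum_{\mathbf a,\boldsymbol\tau}w_{\mathbf a,\boldsymbol\tau}\prod_{j=1}^t\eta_{a_j}\kappa_{\tau_j}(s_{a_j})\Big|\ge7^{-t}\|w\|_2.
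\end{equation}
\end{lemma}

Let $\cY$ be the set of $r\times r$ matrices of rank one with entries $\pm1$. Under entrywise multiplication, it is a group of order $2^{2r-1}$. We identify $\cB=[\hat M]\times\cY$ with a subset of the values of $B$, and write $-(s,Y)=(s,-Y)$.

Put $V=hr$. The settings are the $l=VD$ edges of a bipartite multigraph with left vertices $\cA_1\times[r]$ and right vertices $\cA_2\times[r]$. By the theorem of Marcus, Spielman and Srivastava \cite{mss}, for every $V$ and $D\ge3$ we can take this graph to be a union of $D$ perfect matchings whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}$. Give the matchings distinct labels in $[M]^t\times\cA_3\times\dots\times\cA_t$, as Eq.~\eqref{eq:constraints} allows.

A setting $x$ thus has endpoints $(a_1,i)$ and $(a_2,i')$ and a label $(\tau_1,\dots,\tau_t,a_3,\dots,a_t)$. For signs $e_{x,j}$ to be chosen later, define on $\cB$ the odd functions
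\begin{equation}
u_{x,j}(s,Y)=e_{x,j}\,\kappa_{\tau_j}(s)\,Y_{ii'}.
\end{equation}
Set $u_{x,j}=e_{x,j}$ outside $\cB$. For a string $\beta$, write
\begin{equation}
U_{x,j}=u_{x,j}(\beta_{a_j}),\qquad\phi_x=-\prod_{j=1}^tU_{x,j}.
\end{equation}

Let $0\le\theta\le\sqrt2-1$ and $\lambda=(1+\theta)/2$. In the table $P^\theta$, every $q_a$ is uniform on $\cB$. For $b\in\cB$ we set
\begin{equation}
\label{eq:table}
p(a_j,b|x)=\frac1{|\cB|}
\begin{cases}
2^{1-t}[1-\lambda u_{x,j}(b)],&j\le2,\\
2^{2-j}[1-u_{x,j}(b)],&j\ge3,
\end{cases}
\end{equation}
and all other entries are zero.

This is a one-ebit table. The parties share $|\Phi^+\rangle$ and a uniform string $\beta\in\cB^m$. On input $a\in\cA_1$ Bob measures $\sigma_Z$, and on input $a\in\cA_2$ he measures $\sigma_X$. In both cases he outputs $\pm\beta_a$ according to the result. On other inputs he outputs $\beta_a$.

Alice outputs $a_j$ for the first $j\ge3$ with $U_{x,j}=-1$, which gives the second line of Eq.~\eqref{eq:table}. With probability $2^{2-t}$ there is no such $j$. She then performs the measurement with effects
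\[
\tfrac12\big[\one\pm\lambda(U_{x,2}\sigma_X-U_{x,1}\sigma_Z)\big],
\]
and outputs $a_1$ for $+$ and $a_2$ for $-$. The effects are positive because $\sqrt2\lambda\le1$. Given such a $\beta$, her output $a_j$ and Bob's result $z=\pm1$ have probability $(1-\lambda zU_{x,j})/4$. Since $zU_{x,j}=u_{x,j}(z\beta_{a_j})$, this gives the first line.

\subsection{Classical models for every $k$ settings}

Call a distribution on $\cB^m$ \emph{balanced} if its marginals are uniform and it is invariant under negating all the $\beta_a$ in any two of the groups. The uniform distribution is balanced. The first step reduces exact simulation to one scalar condition per setting.

\begin{lemma}
\label{lem:simulate}
If a balanced distribution $\nu$ satisfies $\E_\nu\phi_x\ge3\theta$ for all $x\in J$, then $P^\theta_J$ is classical.
\end{lemma}

\begin{proof}
The source draws $\beta$ from $\nu$ with probability $1/3$ and uniformly with probability $2/3$, and tells Alice which branch it used. This gives the correct $q$. Fix $x\in J$ and drop it from the notation.

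Alice again outputs $a_j$ for the first $j\ge3$ with $U_j=-1$. Negating the groups $1$ and $j'$ reverses $U_{j'}$ and leaves the other groups unchanged. In each branch, given $\beta_{a_j}$, the signs $U_{j'}$ with $j'\ge3$ and $j'\ne j$ are therefore independent and uniform. This yields the second line of Eq.~\eqref{eq:table}.

Let $H$ be the remaining event, $U_3=\dots=U_t=1$. The same symmetry, using group $1$ or group $2$, shows that in each branch $H$ has probability $2^{2-t}$ and is independent of each of $\beta_{a_1}$, $\beta_{a_2}$ and $\phi$ separately. From now on we condition on $H$. Put $b=\beta_{a_1}$, $b'=\beta_{a_2}$, $u=-U_1$ and $u'=U_2$, so that $\phi=uu'$. Encode the outputs $a_1$ and $a_2$ as $O=+1$ and $O=-1$. The first line of Eq.~\eqref{eq:table} is equivalent to
\begin{equation}
\label{eq:target}
\E[O|b]=\lambda u,\qquad\E[O|b']=\lambda u'.
\end{equation}

Define $f(b)=\E_\nu[\phi|b]$ and $f'(b')=\E_\nu[\phi|b']$. Both functions take values in $[-1,1]$, and both have mean $\bar f=\E_\nu\phi\ge3\theta$. They are even, by invariance under negating groups $1$ and $2$. In the branch $\nu$, Alice draws $O$ with mean $(u+u')/2$, so that $\E[O|b]=u[1+f(b)]/2$. In the uniform branch, she draws it with mean
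\[
\frac{u+u'}2+\frac{u-u'}2\cdot\frac{f'(b')-f(b)}2 .
\]
This number lies in $[-1,1]$, because one of the two summands always vanishes. Here $b'$ is independent of $b$, and the odd functions $u'$ and $u'f'$ have mean zero. Hence $\E[O|b]=u/2+u[\bar f-f(b)]/4$.

Given $H$ and $b$, the branches still have weights $1/3$ and $2/3$. The terms in $f(b)$ cancel in the mixture, leaving $\E[O|b]=(1/2+\bar f/6)u$. The same computation gives $\E[O|b']=(1/2+\bar f/6)u'$. Since $1/2+\bar f/6\ge\lambda$, Alice obtains Eq.~\eqref{eq:target} by replacing $O$ with a fair coin with a suitable probability.
\end{proof}

The second step constructs $\nu$. It starts from a random assignment and optimizes the variables on one side of the graph, an idea also used for bounded-degree parity constraints in Ref.~\cite{barak}.

\begin{lemma}
\label{lem:bias}
Let $\gamma=\sqrt{k/l}+2/\sqrt D$. For any signs $e_{x,j}$ and any $J$ with $|J|\le k$, some balanced $\nu$ satisfies
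\begin{equation}
\E_\nu\phi_x\ge\frac{7^{-t}}{2\sqrt{\gamma D}}\qquad\text{for all }x\in J.
\end{equation}
\end{lemma}

\begin{proof}
Consider the edges of $J$ within a set of $2V\zeta$ vertices, where $0<\zeta\le1$. By the expander mixing lemma, there are at most $DV\zeta^2+2\sqrt D\,V\zeta$ of them. There are also at most $k$. The average degree of this subgraph is therefore at most
\[
\min\big\{D\zeta+2\sqrt D,\;Dk/(l\zeta)\big\}\le\gamma D.
\]
Repeatedly remove a vertex of least degree and assign its remaining edges to it. Every edge of $J$ is assigned to one endpoint, and no vertex receives more than $\gamma D$ edges.

Balanced distributions form a polytope. By the minimax theorem, it suffices to find, for each probability vector $w$ on $J$, a balanced distribution under which $\sum_xw_x\phi_x$ has at least the claimed mean. One side of the graph is assigned at least half of the weight. We treat the left side; for the right side, replace rows by columns below.

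Draw the $\beta_a=(s_a,Y_a)$ independently and uniformly. For a left vertex $c$, let $F_c$ be the sum of $w_x\phi_x$ over all edges of $J$ incident to $c$, and let $w_c$ be the vector of their weights. These edges belong to different matchings, so they have distinct labels. Write $Y_a=\eta_aY_a'$, with $\eta_a$ and $Y'_a$ independent and uniform, and condition on the $Y_a'$. Lemma~\ref{lem:signs} gives $\E|F_c|\ge7^{-t}\|w_c\|_2$. By the Cauchy--Schwarz inequality, $\|w_c\|_2$ is at least the weight assigned to $c$ divided by $\sqrt{\gamma D}$. Hence
\[
\sum_c\E|F_c|\ge\frac{7^{-t}}{2\sqrt{\gamma D}}.
\]

For each $c=(a,i)$ with $F_c<0$, negate row $i$ of $Y_a$. This keeps $Y_a$ in $\cY$ and reverses $\phi_x$ exactly for the edges incident to $c$. The value of $\sum_xw_x\phi_x$ becomes $\sum_c|F_c|$.

Finally, draw $(R_1,\dots,R_t)\in\cY^t$ independently of $\beta$, uniformly among the tuples whose entrywise product is the all-ones matrix. Multiply each $Y_a$ with $a\in\cA_j$ by $R_j$. No $\phi_x$ changes. Each $R_j$ is uniform and the $s_a$ were never altered, so the marginals are uniform. Negating two of the $R_j$ preserves their joint distribution, so the result is balanced.
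\end{proof}

By Lemmas~\ref{lem:simulate} and \ref{lem:bias}, the table $P^\theta$ is $k$-classical for
\begin{equation}
\label{eq:theta}
\theta=\frac{7^{-t}}{6\sqrt{\gamma D}}.
\end{equation}
This value is below $\sqrt2-1$, because $\gamma D\ge1$.

\subsection{Distance from the classical polytope}

Let $S^x$ be the box on which $U_{x,1}=\dots=U_{x,t}=1$. Equation~\eqref{eq:table} gives $p_x(S^x)=2^{-t}(1-\theta)$. We choose the signs so that these boxes cover $\Omega$ almost evenly.

Assume $l\ge k$. Put $\chi_{x,0}=1$ and $\chi_{x,j}=\chi_{x,j-1}(1+U_{x,j})/2$, so that $\chi_{x,t}=\one_{S^x}$. For $j=1,\dots,t$ in turn, Eq.~\eqref{eq:spencer} provides signs $e_{x,j}$ with
\[
\Big\|\frac1l\sum_x\chi_{x,j-1}U_{x,j}\Big\|_\infty\le K_0\sqrt{L/l}.
\]
The errors enter $l^{-1}\sum_x\chi_{x,t}$ with weights $1/2,1/4,\dots$, and so
\[
\frac1l\sum_x\one_{S^x}(\beta)\ge2^{-t}-K_0\sqrt{L/l}
\]
for every $\beta\in\Omega$. Lemma~\ref{lem:distance} now gives
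\begin{equation}
\label{eq:gap}
\delta(P^\theta)\ge2^{-t}\theta-K_0\sqrt{L/l}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iv)]
Let $\Gamma\ge3$ be a constant, to be fixed in terms of $T$. Choose
\begin{gather}
t=\min\{m,2T\},\quad h=\lfloor m/t\rfloor,\quad r=\lceil L/(8m)\rceil,\nonumber\\
M=\max\big\{1,\lfloor n/2^{2r+5}\rfloor\big\},\nonumber\\
D=\big\lceil\Gamma\max\{1,k/V\}\big\rceil.\label{eq:parameters}
\end{gather}
Appendix~\ref{app:parameters} checks that Eq.~\eqref{eq:constraints} holds when $c_T$ is small enough in terms of $T$ and $\Gamma$.

Since $h\ge m/(2t)$, we have $L\le16tV$. Also $l=VD\ge\Gamma k$ and $\gamma\le3/\sqrt\Gamma$. Equations~\eqref{eq:theta} and \eqref{eq:gap} give
\[
\delta(P^\theta)\ge\frac1{\sqrt D}\Big(\frac{14^{-t}}{6\sqrt\gamma}-4K_0\sqrt t\Big).
\]
Fix $\Gamma$ so large that the bracket is at least $1$ for all $t\le2T$. Using $D\le2\Gamma\max\{1,k/V\}$, we obtain
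\[
\delta(P^\theta)\ge\frac1{\sqrt D}\ge\frac{\omega_k}{8\sqrt{T\Gamma}}.
\]
The table $P^\theta$ is a $k$-classical one-ebit table. Taking also $c_T\le1/(8\sqrt{T\Gamma})$ proves the lower bound in Eq.~\eqref{eq:rate}, and the upper bound is part (iii).
\end{proof}

\section{Discussion}
\label{sec:discussion}

For binary outcomes, the hybrid polytope is determined by pairs of settings \cite{source}. We have seen that this happens for no other pair of alphabets. New facets with quantum violations appear at every number of settings up to $n^m-m(n-1)$, and none involves more. At a small fixed accuracy, the number of settings that must be compared falls to the order of $m\ln n$, and a single entangled pair already prevents any further reduction of this order.

The result carries over to two neighboring problems. For $m=2$, tables that satisfy Eq.~\eqref{eq:trivial} correspond to non-signalling Bell behaviors in which one party has binary measurements and the other has two measurements with $n$ outcomes \cite{source}. The case $T=2$ of Proposition~\ref{prop:main} then gives the optimal error below the cutoff of Refs.~\cite{zg,schmidt,yq}, for all $k\le c_2n^2$. Parts (iii) and (iv) also hold without interventions. Indeed, Lemma~\ref{lem:distance} and the halving argument remain valid when $\mu$ is unconstrained, and the derivation of Eq.~\eqref{eq:gap} does not use its marginals.

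Some questions remain open. The cover inequalities are complete, but we have not reduced them to an irredundant list. The constants $c_T$ are very small, so the construction is not yet an experimental proposal. Outside the range of part (iv), for instance when $k$ is close to $N$ or when $n=2$ and $k$ is exponential in $m$, we have not determined the order of $\epsilon_k$. It would also be interesting to know the corresponding rate when $B$ is a quantum system, as in the steering scenario of Ref.~\cite{source}.

\appendix

\section{Rigid families of every size}
\label{app:rigid}

We write $N(m,n)$ for the cutoff and use two observations. If $\sum_ag_a(\beta_a)$ is constant on a box $S$, then each $g_a$ is constant on $S_a$. Also, a rigid family remains rigid when every box is multiplied by a new full side $[n]$.

For $m=2$, take the box $\{\beta_0\ne0,\beta_1=0\}$ together with any partition of $\{\beta_0\ne0,\beta_1\ne0\}$ into boxes. The indicators sum to the additive function $\one[\beta_0\ne0]$. Suppose a weighted sum equals $g_0(\beta_0)+g_1(\beta_1)$. It vanishes for $\beta_0=0$, so $g_1$ is constant. It is constant on the first box, so $g_0$ is constant away from $0$. The weights are therefore equal. Splitting one box at a time gives every size from $2$ to $1+(n-1)^2=N(2,n)$.

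For $m\ge3$, consider a partition of $\Omega$ into boxes with at least two proper sides each. Call it \emph{anchored} if it has $m$ distinct members such that the $a$th has side $[n]$ in coordinate $a$. By the first observation, an anchored partition is rigid. In the $a$th distinguished member, choose a line, meaning $n$ strings that differ only in coordinate $a$. Any member other than a point or a chosen line can be split in two without cutting a chosen line. We thus obtain anchored partitions of every larger size, ending with $m$ lines and $n^m-mn$ points, that is, $N(m,n)$ boxes. A partition into disjoint lines and points is also the basis of the Bell facets of Ref.~\cite{zg}.

It remains to give starting partitions. For $m=3$, write $0$, $+$ and $*$ for the sides $\{0\}$, $[n]\setminus\{0\}$ and $[n]$. The five boxes
\[
(*,0,+),\ (+,*,0),\ (0,+,*),\ (0,0,0),\ (+,+,+)
\]
form an anchored partition, giving all sizes from $5$ to $N(3,n)$. The smaller sizes are inherited from $m=2$, except for sizes $3$ and $4$ when $n=2$. For these, cut the face $\beta_0=1$ into three or four boxes. An additive function that vanishes on the opposite face is constant on this one, so the family is rigid.

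For $m>3$, all sizes up to $N(m-1,n)$ are inherited from $m-1$. The final partition for $m-1$ contains $m-1$ lines and at least one point. Its product with $[n]$ is therefore anchored, and splitting it gives the remaining sizes.

\section{Proof of Lemma~\ref{lem:signs}}
\label{app:signs}

We use Khintchine's inequality $\E|\sum_i\eta_iy_i|\ge\|y\|_2/\sqrt3$ for independent uniform signs $\eta_i$. First we find functions such that
\begin{equation}
\label{eq:kashin}
\frac1{\hat M}\sum_s\Big|\sum_\tau y_\tau\kappa_\tau(s)\Big|\ge\frac{\|y\|_2}4\quad\text{for all }y\in\mathbb R^M.
\end{equation}
For $M=1$, take $\kappa_0=1$. Otherwise, draw the vectors $\kappa(s)\in\{\pm1\}^M$ independently and uniformly. For a unit vector $y$, the left side has mean at least $1/\sqrt3$. By the symmetrization and contraction inequalities \cite{lt}, the expectation of its largest downward deviation over unit vectors is at most
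\[
\frac2{\hat M}\,\E\Big\|\sum_s\eta_s\kappa(s)\Big\|_2\le2\sqrt{M/\hat M}=\frac14.
\]
Since $1/\sqrt3-1/4>1/4$, some choice satisfies Eq.~\eqref{eq:kashin}.

For one group, put $G_a=\sum_\tau w_{a,\tau}\kappa_\tau(s_a)$. Khintchine's inequality, convexity of the norm and Eq.~\eqref{eq:kashin} give
\begin{align*}
\E\Big|\sum_a\eta_aG_a\Big|&\ge\frac1{\sqrt3}\,\E\Big(\sum_aG_a^2\Big)^{1/2}\\
&\ge\frac1{\sqrt3}\Big(\sum_a(\E|G_a|)^2\Big)^{1/2}\ge\frac{\|w\|_2}7.
\end{align*}
For $t$ groups, write the sum as $\sum_{a,\tau}\eta_a\kappa_\tau(s_a)G_{a,\tau}$, where $a\in\cA_1$ and the $G_{a,\tau}$ depend only on the other groups. Condition on those groups, apply the one-group bound, and use convexity again. The mean absolute value is at least $\frac17\big(\sum_{a,\tau}(\E|G_{a,\tau}|)^2\big)^{1/2}$, and induction on $t$ completes the proof.

\section{Admissibility of the parameters}
\label{app:parameters}

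We verify Eq.~\eqref{eq:constraints} for the choice in Eq.~\eqref{eq:parameters}. The condition $th\le m$ is immediate. Since $n^m\ge4$, we have $L\le\ln(2n^m)\le\frac32m\ln n$.

The second condition holds by the definition of $M$ if $M>1$. If $M=1$, it reads $2^{2r-1}\le n$. This is clear for $r=1$. For $r\ge2$, it follows from $2r-1\le3(r-1)<3L/(8m)\le\log_2n$.

For the third condition, note that $D\le2\Gamma k$. Also $2^{2r-1}\le2e^{L/(4m)}$, which gives
\[
M\ge\frac n{2^{2r+6}}\ge\frac{n\,e^{-L/(4m)}}{256}.
\]
Assume $c_T\le1/2$, so that $e^L\le2n^m/k$. If $t=m$, then
\[
M^t\ge\frac{(n^m/k)^{3/4}}{2\cdot256^t}\,k\ge\frac{c_T^{-3/4}}{2\cdot256^t}\,k.
\]
If $t=2T<m$, then $M\ge\sqrt n/256$ and $t-2\ge T$, so
\[
h^{t-2}M^t\ge\frac{(mn)^T}{(2t)^T\,256^t}\ge\frac{c_T^{-1}}{(2t)^T\,256^t}\,k.
\]
In both cases, $h^{t-2}M^t\ge2\Gamma k\ge D$ once $c_T$ is small enough in terms of $T$ and $\Gamma$.

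\begin{thebibliography}{99}

\bibitem{bell} J.~S. Bell, Physics \textbf{1}, 195 (1964).

\bibitem{review} N.~Brunner, D.~Cavalcanti, S.~Pironio, V.~Scarani, and S.~Wehner, Rev. Mod. Phys. \textbf{86}, 419 (2014).

\bibitem{pearl95} J.~Pearl, in \emph{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence} (1995), p.~435.

\bibitem{bonet} B.~Bonet, Instrumentality tests revisited, arXiv:1301.2258.

\bibitem{km} D.~K\'edagni and I.~Mourifi\'e, Biometrika \textbf{107}, 661 (2020).

\bibitem{chaves18} R.~Chaves \emph{et al.}, Nat. Phys. \textbf{14}, 291 (2018).

\bibitem{himbeeck} T.~Van Himbeeck \emph{et al.}, Quantum \textbf{3}, 186 (2019).

\bibitem{pearlbook} J.~Pearl, \emph{Causality}, 2nd ed. (Cambridge University Press, 2009).

\bibitem{gmc} M.~Gachechiladze, N.~Miklin, and R.~Chaves, Phys. Rev. Lett. \textbf{125}, 230401 (2020).

\bibitem{lauand} P.~Lauand, B.~N. Bekele, and E.~Wolfe, Quantum nonclassicality from causal data fusion, arXiv:2405.19252.

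\bibitem{source} D.~Poderini, R.~Nery, G.~Moreno, S.~Zamora, P.~Lauand, and R.~Chaves, Observational-interventional Bell inequalities, arXiv:2404.05015.

\bibitem{song} Y.~Song, F.~R. Guo, K.~C.~G. Chan, and T.~S. Richardson, The categorical instrumental variable model: characterization, partial identification, and statistical inference, arXiv:2405.09510.

\bibitem{rr} T.~S. Richardson and J.~M. Robins, Assumptions and bounds in the instrumental variable model, arXiv:2401.13758.

\bibitem{zg} E.~Zambrini Cruzeiro and N.~Gisin, How many settings can a tight Bell inequality require?, arXiv:2611.37893.

\bibitem{pironio} S.~Pironio, All CHSH polytopes, arXiv:1402.6914.

\bibitem{onesided} An alternative approach to nonlocality: The one-sided Bell polytope, arXiv:2612.17107.

\bibitem{yq} Y.-G. Yang and C.~Qian, Generation of Bell facets and exact quantum bounds, arXiv:2612.25647.

\bibitem{schmidt} Schmidt rank and the attainment of maximal Bell violations, arXiv:2612.25533, Sec.~2 and references therein.

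\bibitem{spencer} J.~Spencer, Trans. Amer. Math. Soc. \textbf{289}, 679 (1985).

\bibitem{reis} V.~Reis and T.~Rothvoss, Approximate Carath\'eodory bounds via discrepancy theory, arXiv:2207.03614.

\bibitem{abmt} K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai, Discrete Comput. Geom. \textbf{64}, 233 (2020).

\bibitem{ivanov} G.~Ivanov, No-dimensional results of combinatorial convexity. Dimension strikes back, arXiv:2602.20035.

\bibitem{cmm} M.~Charikar, K.~Makarychev, and Y.~Makarychev, in \emph{Proceedings of the 41st ACM Symposium on Theory of Computing} (2009), p.~283.

\bibitem{kashin} B.~S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41}, 334 (1977).

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, SIAM J. Comput. \textbf{47}, 2488 (2018).

\bibitem{barak} B.~Barak \emph{et al.}, Beating the random assignment on constraint satisfaction problems of bounded degree, arXiv:1505.03424.

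\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).

\end{thebibliography}

\end{document}
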